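# Learning Read-Once Feature Graphs with Randomly Perturbed Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature graphs represent high-treewidth distributions and support inference in linear time. In the worst case they are as hard to learn as noisy parities. We show that randomness in the parameters removes this obstacle, whatever the structure. Take any read-once feature graph of polynomial size, and draw its branch probabilities independently from arbitrary densities bounded by $1/\sigma$. If $\sigma$ is constant or inverse polylogarithmic, our algorithm uses quasi-polynomial time and samples, and with high probability returns a feature graph of quasi-polynomial size within inverse-polynomial KL divergence of the target. The algorithm receives no variable order or decomposition. Depth, treewidth and feature length are unrestricted, and deterministic dependencies are allowed. The proof rests on two properties of such graphs: a short conjunction identifies each frequently visited node, and pairwise covariances control the dependence across every cut.

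## 1 Introduction

Inference in a probabilistic model can be easy even when its treewidth is large. Conditioning on a feature may split the remaining variables into independent groups, and different conditioning sequences may lead to the same subproblem, which is then solved only once. AND/OR graphs [8] and decision-DNNF circuits [11] are built from these operations. Gogate, Webb and Domingos [10] introduced *feature graphs* in order to learn such models directly from data.

Their algorithm, LEM, grows a tree and leaves sharing to a cache. Each node sees only the examples that satisfy its whole path, so their sample bound is exponential in the path length. Their guarantee also assumes that the distribution decomposes recursively under every candidate feature, and its conclusion is a family of approximate independence statements. This leaves open when a small feature *graph* can be learned to small error.

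Some assumption is needed. Noisy parity distributions have feature graphs of linear size [13], and the best algorithm we know for them takes time $2^{O(n/\log n)}$ [6]. Earlier positive results therefore restrict the structure or supply part of it. They cover bounded treewidth [16, 7], automata with a known variable order and distinguishable states [17], and shallow decision trees under monotonicity or conditional sampling [5]. For circuits, there are sample bounds for tree-shaped structures [1] and efficient parameter learning for a known deterministic structure [14].

We leave the structure to an adversary and randomize only the branch probabilities, as in smoothed analysis [19, 3, 12]. Let the target be a read-once feature graph of size $s$ on $n$ variables, with features of length at most $k$. Let its branch probabilities be independent, with densities at most $1/\sigma$. We prove that, with probability $1-\gamma$, a feature graph $Q$ with $\mathrm{KL}(P\|Q)\le\epsilon$ can be found in time

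$$\Lambda^{O(k\log^3 n/\sigma^2)},\qquad \Lambda=\frac{ns}{\sigma\epsilon\gamma}.$$

For features of arbitrary length, $k$ may be replaced by $O(\log n\log\Lambda)$. The error is measured on the full joint distribution, so all marginal queries are accurate at once. To our knowledge, this is the first quasi-polynomial learning guarantee for these models that allows an arbitrary unknown graph.

The proof has three parts.

1. **Pairwise tests suffice to find independent sets of variables.** Generic faithfulness is classical for Bayesian networks [15]. We need a quantitative version, in which the dependence between two large sets is *linear* in their largest pairwise covariance.
2. **Deep nodes can be sampled without knowing how to reach them.** The values read on the last few steps before a node almost certify that it was visited. This resembles synchronization of finite-state sources [20] and prediction from short windows [18], both of which assume a known order. Our proof uses the Bhattacharyya bound from random coding [9].
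3. **Few sets of variables need to be considered.** Approximate independence decisions along a path could generate exponentially many sets. A schedule of thresholds, based on the binary counter of [4], makes each set depend on only logarithmically many decisions.

We then assemble the graph bottom-up by maximum likelihood, in a manner similar to policy search by dynamic programming [2].

## 2 Background: Feature Graphs and Smooth Parameters

Let $V$ be a set of $n\ge2$ binary variables. A *feature* is a conjunction of literals on a nonempty set of distinct variables. Entropy and KL divergence are in nats. "Within $\xi$," for distributions, refers to total variation (TV) distance.

DEFINITION 1. A **read-once feature graph** is a rooted directed acyclic graph. Every node $g$ has a scope $\mathrm{sc}(g)\subseteq V$ and is of one of three types.

- A *leaf* has a single variable as its scope and carries a mean in $[0,1]$.
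- An *F-node* $p$ carries a feature $F_p$ on variables $V(p)$ and a branch probability $\theta_p$. It has two A-node children $p0$ and $p1$, whose scopes are equal and disjoint from $V(p)$. Its scope is $V(p)\cup\mathrm{sc}(p0)$.
- An *A-node* has zero or more children, which are F-nodes or leaves with disjoint scopes. Its scope is their union.

The root is an A-node with scope $V$. Every other A-node has one parent, while F-nodes and leaves may have many. The **size** is the number of F-nodes and A-nodes.

"Read-once" means that the variables of a feature do not recur below it. This holds for AND/OR graphs and for the example in [10], although the definition in [10] does not require it. All feature graphs below are read-once. Leaves with mean 0 or 1 express determinism.

To generate a sample, every F-node $p$ independently *draws* an assignment to $V(p)$. With probability $\theta_p$ it draws the assignment satisfying $F_p$, and its edge to $p1$ is *live*. Otherwise it draws a uniform falsifying assignment, and its edge to $p0$ is live. Edges leaving A-nodes are always live.

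Starting from a node $g$, we *reach* all nodes accessible by live paths. A reached F-node sets its variables to its draw. A reached leaf for variable $j$ sets $x_j=1$ iff $U_j$ is below its mean, where the $U_j$ are independent and uniform on $[0,1]$. This defines a distribution $P_g$ on $\mathrm{sc}(g)$, with expectation $E_g$ and covariances $\mathrm{Cov}_g(i,j)$. Let $r_g(c)$ be the probability of reaching $c$ from $g$. The target $P$ is the distribution at the root.

Disjointness of scopes gives the following facts.

- The reached nodes whose scopes contain $j$ form a path, which ends at the node that sets $x_j$. We call it the *track* of $j$.
- The sample $x$ determines the reached nodes, and $P(x)$ has one factor for each reached F-node or leaf.
- Whether a node $c$ is reached is determined by the variables outside $\mathrm{sc}(c)$. Given any values of those variables that lead to $c$, the variables in $\mathrm{sc}(c)$ have law $P_c$.

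DEFINITION 2. The branch probabilities are **$\sigma$-smooth** if they are independent and each has a density on $[0,1]$ bounded by $1/\sigma$. The graph, the features, the leaf means and the densities are fixed arbitrarily in advance. The branch probabilities are drawn once, and all examples come from the resulting model.

For instance, each $\theta_p$ may be uniform on an adversarially chosen interval of length $\sigma$.

EXAMPLE 1. Read $x_1,\dots,x_{n-1}$ in turn, using two F-nodes per level to record the parity of a secret subset. End with a leaf for $x_n$ of mean $0.1$ or $0.9$, according to that parity. If every $\theta_p$ equals $1/2$, this is the hard instance of [13]. Our results apply once the $\theta_p$ are perturbed, even if the order is hidden and varies from path to path.

We use three standard facts about TV distance.

- **(T1)** If two distributions are within $\xi$, their covariances differ by at most $3\xi$.
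- **(T2)** If the law of a pair is within $\xi$ of a product, it is within $3\xi$ of the product of its marginals.
- **(T3)** $E_{y\sim\mu}\mathrm{TV}(\mu(\cdot|y),\nu(\cdot|y))\le2\,\mathrm{TV}(\mu,\nu)$, where undefined conditionals of $\nu$ may be chosen arbitrarily.

## 3 Learning Graph Structure

Fix bounds $s$ on the size and $k$ on the feature length, and let $\epsilon,\gamma\in(0,1)$. Set

$$\beta=\frac{\gamma\sigma}{18s^2n^2},\quad K=\frac{136ns^6}{\beta^4},\quad \eta=\frac1{\lceil28n^2/\epsilon\rceil},\quad L=n\ln\frac2\eta,\quad \rho=\frac{\epsilon}{2Ls^2}.$$

With $H=\lfloor\log_2n\rfloor$, define thresholds $\kappa_0<\dots<\kappa_{H+1}$ by

$$\kappa_{H+1}=\frac{\eta}{6KL},\qquad \kappa_h=\frac{\rho}{25K}\,\kappa_{h+1}.$$

Finally, set

$$\delta=\frac{\kappa_0}{20},\quad \zeta=\frac{\delta\rho}{16s},\quad \ell=\Big\lceil\frac{48}{\sigma^2}\ln\frac{18s^2}{\gamma\rho\delta}\Big\rceil,\quad \tau=\frac{\rho}{4s2^{k\ell}}.$$

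Then $1/\zeta=\Lambda^{O(\log n)}$ and $\ell=O(\sigma^{-2}\log n\log\Lambda)$. Neither depends on $k$. We allow the examples to come from any distribution $P^*$ within $\zeta$ of $P$, which will be useful in Section 4.

A *context* is an assignment to at most $k\ell$ variables. Our first subroutine partitions the variables in every context and at every threshold. It is a pairwise counterpart of the LMIP subroutine of [10]. Throughout, estimates for a context with no matching examples are set arbitrarily.

---
**Algorithm 1**: CPS: Candidate Partitions and Scopes

**Input**: A batch of examples.
**Output**: Partitions $\Pi(C,h)$ of $V$ and a family $\mathbb S$ of subsets of $V$.

1. For each context $C$, estimate all pairwise covariances from the examples satisfying $C$.
2. For $h=0,\dots,H+1$, join two variables if their estimated covariance has absolute value at least $\kappa_h$. Let $\Pi(C,h)$ be the partition into connected components, which we call *blocks*.
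3. Let $\mathbb S$ consist of all nonempty intersections of at most $H+1$ blocks, taken from any of these partitions.
---

The first lemma justifies testing only pairs. It plays the role of Lemma 1 in [10] and needs no coverability assumption.

LEMMA 1. *With probability at least $1-\gamma/3$ over $\sigma$-smooth branch probabilities, the following holds for every A-node $a$, every partition $\mathrm{sc}(a)=S\cup T$ and every $\kappa\ge0$. If $|\mathrm{Cov}_a(i,j)|\le\kappa$ for all $i\in S$ and $j\in T$, then $P_a$ is within $K\kappa$ of a distribution under which $X_S$ and $X_T$ are independent.*

*Proof.* For F-nodes $p$ and $c$, define

$$\Delta_p(j)=E_p[x_j\mid F_p=1]-E_p[x_j\mid F_p=0],\qquad D_p(c)=r_{p1}(c)-r_{p0}(c),$$

with $\Delta_p(j)=0$ for $j\notin\mathrm{sc}(p)$. Always $|\Delta_p(j)|\le1$. If $j\in V(p)$, then $|\Delta_p(j)|\ge1/2$.

*Step 1: cancellations are limited.* Every expectation is affine in each single branch probability. The slope of $E_a[x_j]$ in $\theta_p$ is $r_a(p)\Delta_p(j)$. Hence $\mathrm{Cov}_a(i,j)$ is a quadratic in $\theta_p$ with leading coefficient $-r_a(p)^2\Delta_p(i)\Delta_p(j)$. Likewise, $\Delta_p(j)$ is affine in $\theta_c$ with slope $D_p(c)\Delta_c(j)$.

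A monic polynomial of degree $d$ has absolute value below $\beta^d$ only within distance $\beta$ of a root. With the other parameters fixed, this happens with probability at most $2d\beta/\sigma$. So, except with probability $6s^2n^2\beta/\sigma=\gamma/3$, all choices of indices satisfy

$$|\mathrm{Cov}_a(i,j)|\ge\beta^2r_a(p)^2|\Delta_p(i)\Delta_p(j)|,\tag{1}$$

$$|\Delta_p(j)|\ge\beta|D_p(c)\Delta_c(j)|.\tag{2}$$

Assume (1) and (2), and fix $a,S,T,\kappa$. Consider only the graph below $a$, and write $r=r_a$.

*Step 2: no node has much effect across the cut.* We claim that whenever $i\in V(p)$ and $j$ is on the opposite side from $i$,

$$r(p)|\Delta_p(j)|\le\omega:=4s^3\kappa/\beta^3.\tag{3}$$

Call $p$ *heavy* if $r(p)\ge1/s$. For heavy $p$, (1) gives the stronger bound $|\Delta_p(j)|\le2s^2\kappa/\beta^2$.

Suppose $p$ is not heavy and $r(p)>0$. By the union bound, some outcome reaches only heavy F-nodes. Let $g$ move along the track of $i$ in that outcome. The number $r_g(p)$ starts at $r(p)$. It ends at 0, because the track avoids $p$. It is unchanged on leaving an A-node, and changes by at most $|D_q(p)|$ on leaving an F-node $q$. Thus some heavy $q$ has $|D_q(p)|\ge r(p)/s$.

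Pick $i'\in V(q)$. One of $i,j$, call it $j'$, is on the opposite side from $i'$. In either case $|\Delta_p(j')|\ge|\Delta_p(j)|/2$. The heavy case and (2) give

$$\frac{2s^2\kappa}{\beta^2}\ge|\Delta_q(j')|\ge\frac{\beta\,r(p)|\Delta_p(j)|}{2s},$$

which proves (3).

Call an F-node $p$ a *$T$-node* if $V(p)\subseteq T$, an *$S$-node* if $V(p)\subseteq S$, and *mixed* otherwise. By (3), the probability of reaching some mixed node is at most $2s\omega$. If $p$ is not a $T$-node and $V(c)$ meets $T$, then (2) and (3) give

$$r(p)|D_p(c)|\le2\omega/\beta.\tag{4}$$

*Step 3: the route between $T$-nodes is almost fixed.* A *probe* assigns values to nodes. The probe for a $T$-node $c$ gives value 1 to $c$. The probe for a variable $j\in T$ gives each leaf of $j$ its mean. In both cases all other values are 0.

Fix a probe. Let $z_g$ be the expected total value reached from $g$. Let $Y_g$ be the total value reached from $g$ by live paths that contain no $T$-node before their last node, and put $y_g=E[Y_g]$. At most one node of nonzero value is reached, so these quantities lie in $[0,1]$.

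Let $p$ be an F-node that is not a $T$-node. For the probe of $c$, we have $z_{p1}-z_{p0}=D_p(c)$. For the probe of $j$, this difference is 0 if $j\notin\mathrm{sc}(p0)$, and otherwise equals

$$\Delta_p(j)-\sum_{c:\,j\in V(c)}D_p(c)E_c[x_j].$$

In all cases, (3) and (4) give $r(p)|z_{p1}-z_{p0}|\le3s\omega/\beta$. Classifying paths by the last $T$-node before their end shows that, for any A-node $g$,

$$z_g=y_g+\sum_{T\text{-nodes }c}r_g(c)\big(\theta_cy_{c1}+(1-\theta_c)y_{c0}\big).$$

Subtract this identity for $g=p0$ from the one for $g=p1$ and use (4). We obtain

$$r(p)|y_{p1}-y_{p0}|\le5s\omega/\beta.\tag{5}$$

Call $a$ and the children of $T$-nodes *anchors*. Let $j$ be the variable of the probe, or any variable of $V(c)$ for the probe of $c$. An anchor $g$ whose scope misses $j$ has $Y_g=y_g=0$. From any other reached anchor $g$, follow the track of $j$ until it meets a $T$-node or ends. The value of $y$ at the stopping node equals $Y_g$. On the way, $y$ changes only on leaving an F-node $p$ that is not a $T$-node, and then by at most $|y_{p1}-y_{p0}|$. Different anchors use disjoint parts of the track. Therefore (5) implies

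$$E\sum_{\text{reached anchors }g}|Y_g-y_g|\le5s^2\omega/\beta.\tag{6}$$

*Step 4: simulate each side separately.* Mark $a$. Whenever an anchor $g$ is marked, mark each $T$-node whose probe has $y_g>1/2$, together with its live child. Define $\tilde X_T$ as follows. A variable of a marked $T$-node takes the value that node drew, with conflicts resolved by a fixed rule. Any other $j\in T$ is set to 1 iff $U_j<\sum_{\text{marked anchors }g}y_g$, using the probe of $j$. Thus $\tilde X_T$ depends only on the draws of $T$-nodes and on $(U_j)_{j\in T}$.

By (6) and Markov's inequality, except with probability $10s^3\omega/\beta$, we have $|Y_g-y_g|<1/2$ for all $T$-node probes and all reached anchors. In that case the marked anchors and $T$-nodes are exactly the reached ones.

Suppose also that no mixed node is reached. Then every remaining $j\in T$ is set by a leaf, whose mean is $\sum_gY_g$ over the reached anchors. The simulation errs on $j$ only if $U_j$ falls between this sum and $\sum_gy_g$. By (6), that event has probability at most $5s^2\omega/\beta$. Altogether,

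$$\Pr[\tilde X_T\ne X_T]\le2s\omega+10s^3\omega/\beta+5ns^2\omega/\beta\le17ns^3\omega/\beta.$$

Define $\tilde X_S$ symmetrically. It is independent of $\tilde X_T$, and $(\tilde X_S,\tilde X_T)$ differs from $(X_S,X_T)$ with probability at most $34ns^3\omega/\beta=K\kappa$. ∎

To apply Lemma 1 we need examples from $P_a$. Even if $a$ is reached often, each path to it may be exponentially unlikely. The next lemma shows that a short context can stand in for all these paths.

DEFINITION 3. An A-node is **frequent** if its scope is nonempty and it is reached from the root with probability at least $\rho$. A context $C$ is a **witness** for $a$ if $P^*(C)\ge\tau$ and $P^*(\cdot|C)$ is within $\delta$ of a distribution under which $X_{\mathrm{sc}(a)}$ has law $P_a$ and is independent of all other variables.

LEMMA 2. *With probability at least $1-\gamma/3$ over $\sigma$-smooth branch probabilities, for every $P^*$ within $\zeta$ of $P$, every frequent A-node has a witness.*

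*Proof.* The empty context is a witness for the root. Let $a$ be another A-node with nonempty scope, and let $R_a$ be the event that it is reached.

A *window* is a directed path ending at $a$, together with a draw for each of its F-nodes that makes the path live. A *long* window starts at an F-node and has exactly $\ell$ F-nodes. A *short* window starts at the root and has fewer. The draws of a window form a context $C$, and we use $C$ to denote the window as well.

Group the windows by their starting node. There are at most $s$ groups. Within a group, the draws so far determine the next F-node, because only one child of an A-node can lead to $a$. Each group therefore consists of leaves of a decision tree of depth at most $\ell$ and branching at most $2^k$. In particular, its contexts are mutually exclusive.

Let $w(C)$ be the probability of the draws of $C$. Let $\mu(C)$ be $w(C)$ times the probability of reaching its starting node. Then

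$$\mu(C)\le P(C\wedge R_a),\qquad \sum_C\mu(C)\ge P(R_a).$$

Put $e(C)=P(C\wedge\neg R_a)$. A sample that satisfies $C$ and reaches any F-node of the window must follow the window to $a$. So $e(C)$ involves none of the window's branch probabilities, whereas $w(C)$ involves only those. As functions of the random parameters, **$w(C)$ and $e(C)$ are independent**.

In this paragraph, expectations are over the parameters. A density bounded by $1/\sigma$ has variance at least $\sigma^2/12$. Since $|\sqrt u-\sqrt v|\ge|u-v|/2$ on $[0,1]$,

$$(E\sqrt{\theta_p})^2+(E\sqrt{1-\theta_p})^2=1-\mathrm{Var}\sqrt{\theta_p}-\mathrm{Var}\sqrt{1-\theta_p}\le1-\sigma^2/24.$$

The left side equals the sum of $(E\sqrt{\Pr[\text{draw}]})^2$ over all draws of $p$. The nodes of a path are distinct, so induction on the decision tree gives $\sum_C(E\sqrt{w(C)})^2\le(1-\sigma^2/24)^\ell$ for each group of long windows. Mutual exclusion gives $\sum_Ce(C)\le1$ within a group. By independence, Jensen's inequality and Cauchy–Schwarz, each such group satisfies

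$$E\sum_C\sqrt{w(C)e(C)}\le\sum_CE\sqrt{w(C)}\,\sqrt{E\,e(C)}\le e^{-\sigma^2\ell/48}.$$

Sum over all groups and all $a$, and apply Markov's inequality. With probability at least $1-\gamma/3$, the sum of $\sqrt{w(C)e(C)}$ over all long windows is at most $\rho\delta/6$. Short windows have $e(C)=0$.

Fix such parameters, a distribution $P^*$ and a frequent $a$. Put $d(C)=\sum_{x\text{ satisfying }C}|P(x)-P^*(x)|$. We discard two kinds of windows.

- If $e(C)>\delta\mu(C)/2$, then $\mu(C)\le\sqrt{2w(C)e(C)/\delta}$. These windows have total $\mu$-mass at most $\rho/4$.
- Within a group, $\sum_Cd(C)\le2\zeta$. So the windows with $d(C)>\delta\mu(C)/2$ have total $\mu$-mass at most $4s\zeta/\delta=\rho/4$.

Mass at least $\rho/2$ remains on at most $s2^{k\ell}$ windows, so some remaining $C$ has $\mu(C)\ge2\tau$. Then $P^*(C)\ge\mu(C)-d(C)\ge\tau$.

The restriction of $P^*$ to $C$ and the restriction of $P$ to $C\wedge R_a$ differ in $\ell_1$ norm by at most $e(C)+d(C)\le\delta P(C\wedge R_a)$. Hence $P^*(\cdot|C)$ is within $\delta$ of $P(\cdot|C\wedge R_a)$. The latter has the required form, because $C$ involves no variable of $\mathrm{sc}(a)$. ∎

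We now give the learner. It fits a model for every context, so it never needs to decide which contexts are witnesses.

A *model* on $S$ is a feature graph with scope $S$. A product of models on disjoint sets is formed by merging their roots. Let $h(t)$ be the exponent of the largest power of 2 dividing $t$. The learner builds models $M_t(C,S)$ for $S\in\mathbb S$. For $S\notin\mathbb S$, and for $t=n+1$, we take $M_t(C,S)$ to be uniform. Write

$$N_t(C,S)=\bigotimes_{B\in\Pi(C,h(t))}M_t(C,S\cap B),$$

omitting empty intersections.

---
**Algorithm 2**: LFG: Learning Feature Graphs

**Input**: Independent batches of examples, numbered $0,\dots,n$.
**Output**: A feature graph on $V$.

1. Run CPS on batch 0.
2. For $t=n,n-1,\dots,1$ and each $S\in\mathbb S$:
   - Form the *product candidates* $N_{t+1}(C',S)$, for all contexts $C'$.
   - Form the *branching candidates*. Each consists of one F-node with a feature $F$ on at most $k$ variables of $S$, a branch probability in $\{\eta,2\eta,\dots,1-\eta\}$, and children $N_{t+1}(C_b,S\setminus V(F))$ for $b=0,1$. Here $C_0,C_1$ range over all contexts.
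   - For each context $C$, let $M_t(C,S)$ be the candidate of highest likelihood on the examples of batch $t$ that satisfy $C$.
3. Return $N_1(\emptyset,V)$.
---

Models from earlier rounds are shared rather than copied. Every candidate gives every assignment probability at least $(\eta/2)^n$, so its log-loss lies in $[0,L]$.

### 3.1 Theoretical Guarantees

Assume that (1), (2) and the conclusion of Lemma 2 hold. Fix a witness $C_a$ for each frequent $a$, with $C_{\mathrm{root}}=\emptyset$. Abbreviate $\Pi(C_a,h)$ to $\Pi(a,h)$.

DEFINITION 4. A run is **accurate** if, for every frequent $a$, the estimates made in context $C_a$ are close to their values under $P^*(\cdot|C_a)$. Covariances must be within $\kappa_0/4$, and the average log-loss of every candidate must be within $\eta/2$.

LEMMA 3. *In an accurate run, the following hold for frequent nodes $a$ and $a'$.*

*(a) The scope of each child of $a$ is a union of blocks of $\Pi(a,h)$.*

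*(b) If $S\subseteq\mathrm{sc}(a)$ is a union of blocks of $\Pi(a,h)$, then $P_a$ is within $2K\kappa_h$ of a product across $S$ and $\mathrm{sc}(a)\setminus S$.*

*(c) If $r_a(a')\ge\rho$ and $h<h'$, then each block of $\Pi(a',h')$ inside $\mathrm{sc}(a')$ is contained in a block of $\Pi(a,h)$.*

*Proof.* By (T1), the estimated covariances differ from those of the distribution in Definition 3 by at most $3\delta+\kappa_0/4<\kappa_0/2$. Under that distribution, the scope of each child is independent of all other variables, which gives (a). Two variables of $\mathrm{sc}(a)$ in different blocks have $|\mathrm{Cov}_a|\le2\kappa_h$, so Lemma 1 gives (b).

For (c), let $B\subseteq\mathrm{sc}(a)$ be a block of $\Pi(a,h)$, and let $\nu$ be the product given by (b). Condition $P_a$ and $\nu$ on the variables in $\mathrm{sc}(a)\setminus\mathrm{sc}(a')$. Every conditional of $\nu$ is still a product across $B$. With probability at least $\rho$, the conditional of $P_a$ is $P_{a'}$. By (T3), $P_{a'}$ is within $4K\kappa_h/\rho$ of a product across $B$.

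By (T1), its covariances across $B$ have absolute value at most $12K\kappa_h/\rho<\kappa_{h+1}/2$. Their estimates are therefore below $\kappa_{h'}$ in absolute value. Together with (a) for $a'$, this proves (c). ∎

DEFINITION 5. A **chain** $\pi=(a_1,\dots,a_t)$ lists the A-nodes of a directed path from the root, where $\mathrm{sc}(a_t)\neq\emptyset$. It is **regular** if $r_{a_u}(a_v)\ge\rho$ for all $u\le v$. For regular $\pi$, let $\mathbb P(\pi)$ be the common refinement of $\Pi(a_1,h(1)),\dots,\Pi(a_t,h(t))$, restricted to $\mathrm{sc}(a_t)$.

Scopes shrink strictly along a chain, so $t\le n$. All nodes of a regular chain are frequent. Although $\mathbb P(\pi)$ is defined by up to $n$ partitions, the threshold schedule makes most of them unnecessary.

LEMMA 4. *In an accurate run, if $\pi=(a_1,\dots,a_t)$ is regular, then every member of $\mathbb P(\pi)$ belongs to $\mathbb S$ and is a union of blocks of $\Pi(a_t,H+1)$.*

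*Proof.* Call $u\le t$ a *checkpoint* if no $v\in(u,t]$ has $h(v)>h(u)$. In particular, $t$ is a checkpoint. Between two integers with the same value of $h$ lies one with a larger value. So the checkpoints have distinct values of $h$, and there are at most $H+1$ of them.

If $u$ is not a checkpoint, choose $v\in(u,t]$ maximizing $h(v)$. Then $v$ is a checkpoint, and by Lemma 3(c) its partition refines that of $u$ on $\mathrm{sc}(a_t)$. By Lemma 3(a), $\mathrm{sc}(a_t)$ is a union of blocks of $\Pi(a_t,h(t))$. Each member of $\mathbb P(\pi)$ is thus an intersection of one block per checkpoint.

The second assertion follows from Lemma 3(c), since $h(u)<H+1$ for all $u\le t$. ∎

THEOREM 1. *Assume (1), (2) and the conclusion of Lemma 2. In an accurate run, the output $Q$ of LFG satisfies $\mathrm{KL}(P\|Q)\le\epsilon$.*

*Proof.* For a model $M$ on $S\subseteq\mathrm{sc}(g)$, write $\mathrm{loss}_g(M)=E_g[-\ln M(X_S)]$. For a regular chain $\pi$ of length $t$ ending at $a$, define

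$$\Phi(\pi)=\mathrm{KL}\Big(P_a\,\Big\|\bigotimes_{S\in\mathbb P(\pi)}M_t(C_a,S)\Big).$$

Set $\Phi=L$ for an irregular chain, and $\Phi=0$ for a sequence ending at an A-node with empty scope. Write $\theta_{p,1}=\theta_p$ and $\theta_{p,0}=1-\theta_p$. We will show that, for regular $\pi$,

$$\Phi(\pi)\le7n\eta+\sum_{\text{F-node children }p\text{ of }a}\ \sum_{b=0}^1\theta_{p,b}\,\Phi(\pi,pb).\tag{7}$$

Let $S\in\mathbb P(\pi)$. By Lemma 4, $M_t(C_a,S)$ was selected from the candidates for $S$. Each candidate's empirical loss is within $\eta/2+\delta L\le\eta$ of its $\mathrm{loss}_a$. So the selected model has $\mathrm{loss}_a$ within $2\eta$ of the best candidate's. It remains to exhibit good candidates. By Lemma 3(a), $S$ lies in the scope of one child of $a$.

For every $\theta\in[0,1]$, some grid value $\hat\theta$ satisfies $\hat\theta\ge(1-2\eta)\theta$ and $1-\hat\theta\ge(1-2\eta)(1-\theta)$. Using it in place of $\theta$ costs at most $4\eta$ in loss. If the child is a leaf, a branching candidate with a one-literal feature therefore has loss at most the leaf's entropy plus $4\eta$.

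Suppose the child is an F-node $p$. By (1), any two variables of $V(p)$ have $|\mathrm{Cov}_a|\ge\beta^2/4>2\kappa_{H+1}$. They lie in one block of $\Pi(a,H+1)$, and hence in one member of $\mathbb P(\pi)$. Let $C_b=C_{pb}$ if $(\pi,pb)$ is a regular chain, and let $C_b=\emptyset$ otherwise. There are two cases.

*Case 1: $V(p)\subseteq S$.* Take the branching candidate with feature $F_p$, a grid value for $\theta_p$, and contexts $C_0,C_1$. If $d_p$ is the entropy of the draw at $p$, its loss is at most

$$d_p+4\eta+\sum_b\theta_{p,b}\,\mathrm{loss}_{pb}\big(N_{t+1}(C_b,S\setminus V(p))\big).$$

*Case 2: $V(p)\cap S=\emptyset$.* By Lemma 4, Lemma 3(b) and (T2), the law of $(F_p,X_S)$ under $P_a$ is within $6K\kappa_{H+1}=\eta/L$ of the product of its marginals. Equivalently,

$$\sum_b\theta_{p,b}\,\mathrm{TV}\big(P_{pb}|_S,\,P_a|_S\big)\le\eta/L.$$

Since log-losses lie in $[0,L]$, the better of the two product candidates $N_{t+1}(C_b,S)$ has $\mathrm{loss}_a$ at most

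$$\eta+\sum_b\theta_{p,b}\,\mathrm{loss}_{pb}\big(N_{t+1}(C_b,S)\big).$$

Now sum over the at most $n$ sets $S$ and subtract the entropy of $P_a$. That entropy is the sum of the children's entropies, and the entropy of $P_p$ is $d_p$ plus the weighted entropies of $P_{p0}$ and $P_{p1}$. For each $p$ and $b$, what remains is $\theta_{p,b}$ times

$$\mathrm{KL}\Big(P_{pb}\,\Big\|\bigotimes_{S\in\mathbb P(\pi),\,S\subseteq\mathrm{sc}(p)}N_{t+1}(C_b,S\setminus V(p))\Big).$$

If $(\pi,pb)$ is regular, this divergence equals $\Phi(\pi,pb)$, by the definitions of $N_{t+1}$ and $\mathbb P$. It is 0 if $pb$ has empty scope, and it is always at most $L$. This proves (7).

Unroll (7) from the root, where $\Phi=\mathrm{KL}(P\|Q)$. Each chain receives a weight equal to the probability that it is live. An outcome reaches at most $n+1\le2n$ A-nodes, so the additive terms total at most $14n^2\eta\le\epsilon/2$.

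Each live chain that first becomes irregular at its last node ends at its own node $a'$, which has a reached ancestor $a$ with $r_a(a')<\rho$. Any fixed such pair is reached with probability less than $\rho$. These chains contribute at most $Ls^2\rho=\epsilon/2$. ∎

#### 3.1.1 Sample Complexity and Probabilistic Performance Guarantees

THEOREM 2 (**Learning smooth feature graphs**). *Let $P$ be given by a read-once feature graph of size at most $s$, with features of length at most $k$ and $\sigma$-smooth branch probabilities. Suppose LFG is given $n,s,k,\sigma,\epsilon,\gamma$ and*

$$\Lambda^{O(k\log n/\sigma^2)}$$

*independent examples from $P$, or from any $P^*$ within $\zeta$ of $P$. With probability at least $1-\gamma$ over the branch probabilities and the examples, it returns a read-once feature graph $Q$, with features of length at most $k$, such that $\mathrm{KL}(P\|Q)\le\epsilon$. The running time and the size of $Q$ are at most*

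$$\Lambda^{O(k\log^3n/\sigma^2)}.$$

*Proof.* There are at most $W=(2n+1)^{k\ell}$ contexts, so

$$|\mathbb S|\le\big(n(H+2)W\big)^{H+1}=\Lambda^{O(k\log^3n/\sigma^2)}.$$

Each set has at most $W+(2n+1)^kW^2/\eta$ candidates per round. Let $A$ be the resulting bound on the total number of covariances and losses that are estimated. Then $A=\Lambda^{O(k\log^3n/\sigma^2)}$.

The hypotheses of Theorem 1 on the parameters hold with probability at least $1-2\gamma/3$. Fix such parameters and the witnesses. Use batches of size

$$O\big(\tau^{-1}(\kappa_0^{-2}+L^2\eta^{-2})\log(A/\gamma)\big)=\Lambda^{O(k\log n/\sigma^2)}.$$

By the Chernoff bound, except with probability $\gamma/6$, every witness is satisfied by at least a $\tau/2$ fraction of every batch. The candidates of round $t$ depend only on batch 0 and on batches numbered above $t$, so they are independent of batch $t$. Hoeffding's inequality and a union bound show that the run is accurate, except with further probability $\gamma/6$.

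Theorem 1 now gives the error bound. The running time is polynomial in $n$, $A$ and the batch size, and it bounds the size of $Q$. ∎

Marginals of $Q$ can be computed in time linear in its description. By Pinsker's inequality, $Q$ gives the probability of every event to within $\sqrt{\epsilon/2}$.

## 4 Arbitrarily Long Features

In [10], long features are handled by a greedy search that has no guarantee. Because $\zeta$ does not depend on $k$, Theorem 2 lets us remove the length bound.

THEOREM 3. *Let $P$ be given by a read-once feature graph of size at most $s$, with features of any length and $\sigma$-smooth branch probabilities. With probability at least $1-\gamma$, a read-once feature graph $Q$ with $\mathrm{KL}(P\|Q)\le\epsilon$ can be learned from examples of $P$ in time*

$$\exp\big(O(\sigma^{-2}\log^4n\,\log^2\Lambda)\big).$$

*Proof.* Use the parameters of Section 3 with $\epsilon/2$ in place of $\epsilon$. Put $k=\lceil\log_2(n/\zeta)\rceil=O(\log n\log\Lambda)$.

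For the analysis, shorten every longer feature $F_p$ to its first $k$ literals. For each removed variable, add a leaf under $p1$ that forces its literal, and a leaf of mean $1/2$ under $p0$. The new graph has the same size and the same branch probabilities. Call its distribution $\tilde P$.

Couple the two graphs so that they take the same branches. On a true branch they set $V(p)$ identically. On a false branch of a feature of length $m>k$, both set $V(p)$ uniformly, and the new graph omits a fraction $(2^{m-k}-1)/(2^m-1)\le2^{-k}$ of the original assignments. At most $n$ F-nodes are reached, so $P$ is within $n2^{-k}\le\zeta$ of $\tilde P$. The same comparison shows that the entropy of $P$ is at least that of $\tilde P$.

Apply Theorem 2 with target $\tilde P$ and $P^*=P$. The log-loss of $Q$ lies in $[0,L]$, so

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(\tilde P\|Q)+\zeta L\le\epsilon.$$

Substituting $k$ into Theorem 2 gives the time bound. ∎

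## 5 Conclusions

Every polynomial-size read-once feature graph is learnable in quasi-polynomial time, with high probability, once its branch probabilities are $\sigma$-smooth for $\sigma\ge1/\mathrm{polylog}(n)$. For $\sigma=n^{-c}$ with $c<1/2$, the time is still $\exp(n^{2c}\,\mathrm{polylog}\,n)$. The learner uses the ingredients proposed in [10]: conditioning on conjunctions, local independence tests and shared subproblems. With smooth parameters, they suffice for graphs of any depth.

Our output may be quasi-polynomially larger than the target, and the algorithm is not practical. We leave open whether the output size or the running time can be made polynomial, and whether quasi-polynomial time is possible for inverse-polynomial $\sigma$.
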